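# Estimation of population size when an unknown one of the capture-recapture lists is a random sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capture-recapture data in which one of $K$ lists is a random sample of the population, the other lists are arbitrary, and the analyst does not know which list is the random one. The population size $N$ is identified in this model. However, every differentiable estimand that identifies it has the influence curve of the log-linear estimand when the lists happen to be independent. At a common capture rate $p<1/2$, its variance is therefore exponential in $K$. We show that this curse of dimensionality can be avoided. Let $m$ be the smallest list size and $\ell=\log\min(K,N/m)$. We give a confidence interval with finite-sample coverage and length $O(N^{3/2}\sqrt{1+\ell}/m)$. At a fixed capture rate this is $O(\sqrt N)$, uniformly in the number of lists. When $\ell\to\infty$ and $m^2/(N\ell)\to\infty$, we prove that the minimax length is asymptotic to $N^{3/2}\sqrt{2\ell}/m$. We also show that $m^2/N=\ell$ is the sharp threshold for the existence of a finite upper confidence limit.

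## 1 Introduction

Capture-recapture studies estimate the size of a population from overlapping, incomplete lists. They require an identification assumption, and the answer depends heavily on it [1, 2]. You et al. [1] treat such assumptions as single constraints on the distribution of capture histories, and conclude that the constraint should be secured by design.

The standard way to do so is to make one list a random sample, drawn independently of the others. The Lincoln-Petersen estimator is then valid however the other lists were formed [3]. Lyles et al. [4] call such a list an anchor stream. Their methods require knowing which list is the anchor. Methods based on an independent pair, or on a subset of lists without highest-order interaction, likewise require the pair or subset to be named [2, 5, 6]. Dependence-robust intervals instead bound the dependence between lists and give up point identification [7].

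Two constraints in [1] single out no list. The $K$-way log-linear interaction [8] vanishes whenever some list is an anchor. The $K$-way additive interaction vanishes whenever some list is an anchor with capture rate $1/2$. This suggests a question that, to our knowledge, has not been studied: **how well can the population size be estimated if one list is random, but we do not know which?** It arises when several surveys each aim to be representative and we are only prepared to assume that one succeeded.

The closest analogue concerns possibly invalid instrumental variables. Kang et al. [9] take unions of confidence sets over candidate sets of valid instruments. Sun, Liu and Tchetgen Tchetgen [10] characterize the regular estimators in a union model. With a single valid instrument, these rest on the product of all $K$ centered instruments.

In this paper, we show that the same product makes smooth estimators of population size exponentially noisy. We then construct non-smooth procedures whose accuracy is bounded uniformly in $K$, and prove lower bounds that match in the leading constant.

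### 1.1 Paper outline

Section 2 defines the model and treats identification and smooth estimands. Section 3 gives the basic confidence interval, and section 4 refines it to reach the optimal constant. Section 5 states the lower bounds and the threshold. Section 6 summarises the findings. The longer proofs are in the appendix.

## 2 Statistical formulation of the problem

### 2.1 The data and their distribution

A population of $N$ individuals is covered by $K\ge2$ nonempty lists $A_1,\dots,A_K$ of sizes $n_1,\dots,n_K$. Each individual has a capture history $B^*\in\{0,1\}^K$. We observe the table of counts of the nonzero histories. Their total is $n$.

In the model of [1], the histories are i.i.d. from a distribution $P^*$. The observed histories follow $P=P^*(\cdot\mid B^*\ne0)$, and $P_n$ denotes their empirical distribution. An estimand $\Psi(P)$ for $\psi=P^*(B^*\neq0)$ gives the estimator $n/\Psi(P_n)$ of $N$.

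### 2.2 Full-data model and inferential goal

Let $\mathcal M^F$ consist of the distributions $P^*$ under which all lists have positive capture probability and, for some $J$, the indicator $B^*(J)$ is independent of the vector of the other indicators.

Our procedures are valid more generally. A *design* fixes $N$, an index $J$, a size $n_J$, and arbitrary sets $A_k$ for $k\neq J$. The anchor $A_J$ is then a uniformly random subset of size $n_J$. The i.i.d. model is a mixture of designs, as one sees by conditioning on $n_J$ and the other lists.

A procedure may use the observed table and independent randomization. An interval is *honest* at level $\alpha$ if it contains $N$ with probability at least $1-\alpha$ under every design. We write
$$
m=\min_k n_k,\qquad \theta=\frac{m^2}{N},\qquad \sigma=\frac{N}{\sqrt\theta}=\frac{N^{3/2}}m,\qquad \ell=\log\min\Big(K,\frac Nm\Big).
$$
Here $\theta$ is the expected overlap of two independent samples of size $m$. For small $m/N$, $\sigma$ is the asymptotic standard error of their Lincoln-Petersen estimator.

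### 2.3 Identifiability

The independence estimand of [1] for the pair $(j,k)$ is
$$
\psi_{jk}=\frac{P(B(j)=B(k)=1)}{P(B(j)=1)\,P(B(k)=1)}.
$$
If $J$ is an anchor, then $\psi_{Jk}=\psi$ for all $k\ne J$. Row $J$ of this symmetric array is thus constant, and every other row contains the value $\psi$. Hence, on $\mathcal M^F$,
$$
\psi=\max_j\min_{k\ne j}\psi_{jk}.
$$
One valid list suffices, even if all the others agree on a wrong answer.

### 2.4 Influence curve of a differentiable estimand

The max-min estimand is not differentiable at independence. The next result gives the cost of requiring differentiability. It is the capture-recapture counterpart of the characterization in [10].

**Theorem 1.** *Fix $K$, and let the lists be independent under $P_0^*$, with capture rates $p_k\in(0,1)$. Suppose that $\Psi$ is differentiable at the corresponding $P_0$, and that $\Psi(P)=\psi$ for all $P^*\in\mathcal M^F$ near $P^*_0$. Then, under $P_0^*$, the quantity $\{n/\Psi(P_n)-N\}/\sqrt N$ is asymptotically normal with mean zero and variance*
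$$
\prod_{k=1}^K\frac{1-p_k}{p_k}.
$$

*Proof.* Regard $G=\psi/\Psi(P)$ as a function of $(P^*(b))_{b\ne0}$. It is homogeneous of degree one. Let $g(b)$ be its partial derivatives at $P_0^*$, put $g(0)=0$, and let $f=1-g$. Then $f(0)=1$, and Euler's identity gives $E_0f(B^*)=0$.

Keep list $j$ independent with rate $p_j$, and perturb the joint law of the other lists arbitrarily. Since $G$ remains equal to one, the conditional mean of $f$ given those lists is constant, and hence zero. With $e_j$ the $j$th unit vector, this says that
$$
(1-p_j)f(b)+p_jf(b+e_j)=0\quad\text{whenever } b_j=0 .
$$
As this holds for every $j$, we obtain $f(b)=\prod_k(1-b_k/p_k)$. By the delta method the limiting variance is $E_0f^2$, which is the stated product. ∎

All such estimands therefore share one influence curve. They include the log-linear estimand $\Psi_I$, which is the target of the TMLE in [1]. When all $p_k=1/2$, the function $f$ is, up to sign, the additive constraint $f_I$ of that paper.

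## 3 Statistical inference without the curse of dimensionality

Let $s_k$ count the individuals seen only on list $k$, and let $d_{jk}$ count those seen on exactly the lists $j$ and $k$. Put
$$
t_{jk}=s_k+d_{jk},\qquad u_j=n-s_j,\qquad r_j=n_j-s_j .
$$
If list $j$ is deleted, $u_j$ individuals remain observed, and $t_{jk}$ of them appear only on list $k$. Neither number depends on $A_j$. The sets counted by $t_{jk}$ are disjoint for different $k$, so
$$
\sum_{k\ne j}t_{jk}\le u_j\le N. \tag{1}
$$
Only $O(N/m)$ of these sets can have size comparable to $m$, however large $K$ is. We allocate error probability accordingly.

Write $H(M,t,r)$ for the hypergeometric law of the number of marked individuals in a sample of $r$ out of $M$, when $t$ are marked. A value $v$ is *$\beta$-typical* for the law of $Z$ if both $\Pr(Z\le v)>\beta$ and $\Pr(Z\ge v)>\beta$. As in [9], we take a union over candidates.

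> **Algorithm 1: Weighted hypergeometric interval**
>
> List $j$ *accepts* an integer $M\ge n$ if both conditions hold:
>
> (i) $r_j$ is $(\alpha/6)$-typical for $H(M,u_j,n_j)$;
>
> (ii) for each $k\ne j$, $d_{jk}$ is $(\alpha/6)\max(1/K,\,t_{jk}/u_j)$-typical for $H(M,t_{jk},n_j)$.
>
> **Result:** the smallest interval $[N_-,N_+]$ containing every value accepted by some list.

The result may be empty or unbounded. Empty cells in the table need no special treatment.

**Theorem 2.** *Under every design, the anchor accepts $N$ with probability at least $1-\alpha$, so Algorithm 1 is honest. If $\theta\ge256\{\ell+\log(6/\alpha)\}$, then on this event*
$$
N_+-N_-\le16\,\sigma\sqrt{\ell+\log(6/\alpha)} .
$$

If the smallest list covers a fraction $p$ of the population, the bound is at most $16p^{-1}\sqrt{N\log\{6/(\alpha p)\}}$ for every $K$. As an example, take ten independent lists with rate $0.1$ and let $N$ be large. The 95% Wald interval of any estimand in Theorem 1 has length about $231{,}000\sqrt N$. The bound in Theorem 2 is about $426\sqrt N$.

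## 4 Randomized elimination and the optimal constant

Suppose that all lists have size $m$, and put $Y_{jk}=2\sqrt{|A_j\cap A_k|}$. The entries in the anchor's row are roughly normal, with mean $2m/\sqrt N$ and variance at most one. Testing each of $L$ rows by its largest deviation requires a tolerance of $\sqrt{2\log L}$. Two accepted rows can then disagree by twice that amount.

To remove the factor two, we let groups of disagreeing lists eliminate each other. The anchor faces only $O(\log L)$ comparisons, so these can use a much smaller tolerance. The random pivots are in the spirit of quickselect with adversarial comparators [11]. The algorithm has constants $\eta$, $L_0$ and $C_0$.

> **Algorithm 2: Randomized elimination**
>
> 1. Replace each list by a uniformly random subset of size $m$. Run Algorithm 1 at level $\eta$. Draw $\tau$ uniformly from $[\eta m,2\eta m]$, and let $S$ be the set of lists $k$ with $k\le L_0$ or $s_k>\tau$.
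> 2. Return $[N_-,N_+]$ if any of the following holds:
>    - (a) it is empty or unbounded, or $m^2/N_+<C_0\{1+\log\min(K,N_+/m)\}$;
>    - (b) $K<L_0$;
>    - (c) a list outside $S$ accepts some value.
> 3. Put $L=|S|$, $a=\sqrt{2\log L}$ and $c=\eta a$. Draw $i_0$ uniformly from $S$. For $g\in c\mathbb Z$, let $G_g=\{k\in S\setminus\{i_0\}:g\le Y_{ki_0}<g+c\}$. Call $g$ *admissible* if some $k\in G_g$ has $|Y_{jk}-g|\le a+3c$ for all $j\in S\setminus\{k\}$. Say that $j$ *refutes* $k\in G_g$ if $|Y_{jk}-g|>3c$.
> 4. Hold a separate *duel* for each admissible pair $g,h$ with $|g-h|>a+6c$, starting from the sets $G_g$ and $G_h$. In each round, draw one pivot from each current set, uniformly and independently. Delete from each set the lists refuted by the opposing pivot. Stop when a set is empty. Any side that is then empty loses.
>
> **Result:** the smallest interval containing all $M\in[N_-,N_+]$ such that $|2m/\sqrt M-g|\le2c$ for some admissible $g$ that lost no duel.

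**Theorem 3.** *For all $\alpha,\varepsilon\in(0,1)$ there are constants $\eta,L_0,C_0,C$, depending only on $\alpha$ and $\varepsilon$, for which Algorithm 2 is honest at level $\alpha$ and has the following property. Under every design with $\theta\ge C(1+\ell)$, with probability at least $1-\alpha$ it contains $N$ and has length at most*
$$
\sigma\{(1+\varepsilon)\sqrt{2\ell}+C\}.
$$

## 5 Evaluating the cost of not knowing the anchor

In this section $(N,K,m)$ varies along a sequence with $\ell\to\infty$, and $\alpha,\varepsilon\in(0,1)$ are fixed.

**Theorem 4.** *Suppose that $\theta/\ell\to\infty$. For every honest interval $I$, there are designs with $K$ lists, population size $(1+o(1))N$ and smallest list size $(1+o(1))m$ under which*
$$
\Pr\{\operatorname{length}(I)\ge(1-\varepsilon)\sigma\sqrt{2\ell}\}\ge1-2\alpha-o(1).
$$
*For every point estimator, there are such designs under which its absolute error is at least $(1-\varepsilon)\sigma\sqrt{\ell/2}$ with probability at least $1/2-o(1)$.*

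For $\alpha<1/3$, Theorems 3 and 4 show that the smallest length that can be guaranteed with probability $1-\alpha$ is $(1+o(1))\sigma\sqrt{2\ell}$. Taking midpoints, the corresponding minimax estimation error is $(1+o(1))\sigma\sqrt{\ell/2}$.

For smaller lists there is a sharp transition.

**Theorem 5.**

*(a) If $\theta\ge(1+\varepsilon)\ell$, there is a constant $C=C(\varepsilon)$ such that, with probability tending to one uniformly over designs, Algorithm 1 accepts no value $M\ge CN$.*

*(b) If $\theta\le(1-\varepsilon)\ell$, there are designs with population size $N$ and $K$ lists of size $m$ under which every honest interval is unbounded with probability at least $1-\alpha-o(1)$.*

For $K\ge\sqrt N$, the critical list size is $\sqrt{\tfrac12N\log N}$.

## 6 Discussion

### 6.1 Summary table

The entries hold under the conditions of the corresponding results.

| Anchor | Method | Interval length |
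|---|---|---|
| Known | Test (i) of Algorithm 1 for that list | $O(\sigma)$ for large $\theta$ |
| Unknown | Differentiable estimand, at independent lists of rate $p$ | of order $\sqrt N\{(1-p)/p\}^{K/2}$ |
| Unknown | Algorithm 1 | at most $16\sigma\sqrt{\ell+\log(6/\alpha)}$ |
| Unknown | Algorithm 2 | at most $(1+\varepsilon)\sigma\sqrt{2\ell}+O(\sigma)$ |
| Unknown | Any honest interval | at least $(1-\varepsilon)\sigma\sqrt{2\ell}$ in the worst case |

An identification assumption can thus be secured by design without knowing where it holds. Relative to a valid two-list study, the cost is a factor of order $\sqrt{1+\ell}$. This factor stops growing once $K$ exceeds the reciprocal of the smallest capture rate.

The results have several limits. They concern the worst case, and in a particular design a known anchor may give an error well below $\sigma$. The bounds depend on the smallest list, so small lists known not to be the anchor should be dropped first. The anchor must be independent of all other lists, which excludes referrals from it. Finally, Algorithm 2 has large constants and serves to establish the optimal length. Algorithm 1 needs no tuning, but we have not studied it by simulation.

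## References

1. Y. You, M. van der Laan, P. Collender, Q. Cheng, A. Hubbard, N. P. Jewell, Z. T. Hu, R. Mejia and J. Remais. Estimation of population size based on capture recapture designs and evaluation of the estimation reliability. arXiv:2105.05373, 2021.
2. S. Aleshin-Guendel, M. Sadinle and J. Wakefield. The central role of the identifying assumption in population size estimation. arXiv:2101.09304, 2021.
3. A. Chao, H.-Y. Pan and S.-C. Chiang. The Petersen-Lincoln estimator and its extension to estimate the size of a shared population. *Biometrical Journal*, 2008.
4. R. H. Lyles, Y. Zhang, L. Ge and L. A. Waller. A design and analytic strategy for monitoring disease positivity and case characteristics in accessible closed populations. arXiv:2212.04911, 2022.
5. M. Das, E. H. Kennedy and N. P. Jewell. Doubly robust capture-recapture methods for estimating population size. arXiv:2104.14091, 2021.
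6. M. Dulce Rubio and E. H. Kennedy. Population size estimation with many lists and heterogeneity: a conditional log-linear model among the unobserved. arXiv:2407.03539, 2024.
7. J. Sun, L. Van Baelen, E. Plettinckx and F. W. Crawford. Dependence-robust confidence intervals for capture-recapture surveys. arXiv:2008.00127, 2020.
8. S. E. Fienberg. The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. *Biometrika*, 1972.
9. H. Kang, Y. Lee, T. T. Cai and D. S. Small. Two robust tools for inference about causal effects with invalid instruments. *Biometrics*, 2022.
10. B. Sun, Z. Liu and E. Tchetgen Tchetgen. Semiparametric efficient G-estimation with invalid instrumental variables. arXiv:2110.10615, 2021.
11. J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky and A. T. Suresh. Maximum selection and sorting with adversarial comparators. *Journal of Machine Learning Research*, 2018.
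12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
13. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
14. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
15. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

## 7 Appendix

Section 7.1 collects standard tail bounds. Section 7.2 proves Theorem 2, sections 7.3 and 7.4 prove Theorem 3, and sections 7.5 and 7.6 prove Theorems 4 and 5.

When Algorithm 1 is run at level $\alpha$, we write
$$
x=\log(6/\alpha)>1,\qquad z=x+\log\min(K,N).
$$
Every test in the algorithm has threshold at least $e^{-z}$, except when $t_{jk}=0$, in which case $d_{jk}=0$. Since $N=\theta(N/m)^2$,
$$
z\le x+2\ell+\log\theta\qquad\text{for }\theta\ge1. \tag{2}
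$$

### 7.1 Hypergeometric tail bounds

Let $Z$ be hypergeometric with mean $\lambda>0$. Then $\operatorname{Var}Z\le\lambda$. Comparison with the binomial [12, Theorem 4] gives $Ee^{sZ}\le\exp\{\lambda(e^s-1)\}$ for all real $s$. The Poisson Chernoff bounds [13, Chapter 2] therefore apply. For $y>0$, $v\ge\lambda$ and $0<\eta<1$,
$$
\Pr(Z\ge\lambda+\sqrt{2\lambda y}+y/3)\le e^{-y},\qquad \Pr(Z\le\lambda-\sqrt{2\lambda y})\le e^{-y}, \tag{3}
$$
$$
\Pr(Z\ge v)\le(e\lambda/v)^v,\qquad \Pr(Z\le\eta\lambda)\le e^{-\lambda(1-\eta+\eta\log\eta)}. \tag{4}
$$
By (3), an $e^{-y}$-typical value $v$ satisfies
$$
|v-\lambda|\le\sqrt{2\lambda y}+y,\qquad v\le2\lambda+2y,\qquad\lambda\le2v+4y. \tag{5}
$$
These three bounds also hold when $\lambda=0$. Expanding $(\sqrt\lambda\pm t/2)^2$ and applying (3) gives, for $0\le t\le2\sqrt\lambda$,
$$
\Pr(|2\sqrt Z-2\sqrt\lambda|>t)\le2\exp\Big\{-\frac{t^2}2\Big(1-\frac t{4\sqrt\lambda}\Big)^2\Big\}. \tag{6}
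$$

### 7.2 Distance between accepted population sizes

**Lemma 1.** *Suppose that list $j$ accepts $M_1$ and list $k$ accepts $M_2>M_1$. Let $\gamma\in(0,1]$. If $j\ne k$, assume that $t_{jk}\le\gamma n_k$ and $t_{kj}\le\gamma n_j$, which is automatic for $\gamma=1$. Then, with $\theta_1=m^2/M_1$,*
$$
1-\frac{M_1}{M_2}\le4\sqrt{\frac{2(x+\gamma\ell)}{\theta_1}}+\frac{4z}{\theta_1}.
$$

*Proof.* Suppose first that $j=k$, and let $\Theta=n_ju_j/M_1\ge\theta_1$. By test (i), $r_j$ is $e^{-x}$-typical for laws with means $\Theta$ and $\Theta M_1/M_2$. So (5) gives $\Theta(1-M_1/M_2)\le2\sqrt{2\Theta x}+2x$, which suffices.

Now let $j\ne k$. Put $p=n_j/M_1$, $q=n_k/M_2$, $d=d_{jk}$ and $\Theta=pqM_2=n_jn_k/M_1\ge\theta_1$. Define the residuals
$$
\xi_1=s_j-p(M_1-n+s_j),\qquad \zeta_1=d-p(s_k+d),
$$
$$
\xi_2=s_k-q(M_2-n+s_k),\qquad \zeta_2=d-q(s_j+d).
$$
Eliminating $s_j$ and $s_k$ gives
$$
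pq(M_1-n)=(1-p)(1-q)d-(1-p)\zeta_2-q\xi_1,
$$
$$
pq(M_2-n)=(1-p)(1-q)d-(1-q)\zeta_1-p\xi_2 .
$$
Subtracting,
$$
\Theta(1-M_1/M_2)\le q|\xi_1|+p|\xi_2|+|\zeta_1|+|\zeta_2|. \tag{7}
$$

Taking complements in test (i), $s_j$ is $e^{-x}$-typical for $H(M_1,M_1-n+s_j,n_j)$. Hence
$$
q|\xi_1|\le q\sqrt{2pM_1x}+x\le\sqrt{2\Theta x}+x.
$$
The same bound holds for $p|\xi_2|$.

The function $\phi(t)=t\{x+\log\min(K,N/t)\}$, with $\phi(0)=0$, is increasing on $[0,N]$ because $x>1$. Since $\gamma\log(1/\gamma)\le1-\gamma$,
$$
\phi(t_{jk})\le\gamma n_k\{x+\ell+\log(1/\gamma)\}\le n_k(x+\gamma\ell).
$$
Test (ii), the bound (5) and the identity $pn_k=\Theta$ now give
$$
|\zeta_1|\le\sqrt{2p\,\phi(t_{jk})}+z\le\sqrt{2\Theta(x+\gamma\ell)}+z .
$$
The same bound holds for $|\zeta_2|$, because $qn_j\le\Theta$. Substituting in (7) proves the lemma. ∎

*Proof of Theorem 2.* For $j=J$ and $M=N$, every tested count has exactly its reference distribution, and the thresholds are nonrandom. A variable fails to be $\beta$-typical for its own law with probability at most $2\beta$. By (1), the weights $\max(1/K,t_{Jk}/u_J)$ sum to at most 2. The rejection probability is therefore at most $2(\alpha/6)(1+2)=\alpha$.

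Suppose that $N$ is accepted and that $w=\sqrt{(x+\ell)/\theta}\le1/16$. Then $N_-\le N$. By Lemma 1 with $\gamma=1$ and by (2), every accepted $M$ satisfies
$$
1-N_-/M\le4\sqrt2\,w+8w^2+4(\log\theta)/\theta\le8w\le1/2 .
$$
Here we used $\theta\ge256\log6$, which gives $4(\log\theta)/\sqrt\theta\le\sqrt{\log 6}\le\sqrt x$. It follows that $N_+-N_-\le16wN$, as claimed. ∎

### 7.3 Survival of the anchor in the duels

Later pivots may depend on the anchor's row, which rules out a direct union bound. We therefore compare each duel with one that never reads that row. A similar device underlies the sparse vector technique [14].

**Lemma 2.** *For every $\eta\in(0,1)$ there is an $L_0$ with the following property. Run steps 3 and 4 on a fixed set $S\ni J$ of size $L\ge L_0$. Suppose that $Y$ is symmetric, that its entries not involving $J$ are fixed, and that for some $\mu$,*
$$
\Pr(|Y_{Jk}-\mu|>t)\le2e^{-t^2/(2+2\eta)}\qquad(k\in S\setminus\{J\},\ 0\le t\le2a).
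$$
*Then, with probability at least $1-\eta$, some admissible $g$ with $|g-\mu|\le2c$ loses no duel.*

*Proof.* Put $\beta=2L^{-\eta^2/2}$, so that $\Pr(|Y_{Jk}-\mu|>c)\le\beta$ for each $k$. Let $E$ be the event that
$$
i_0\ne J,\qquad|Y_{Ji_0}-\mu|\le c,\qquad\max_{k\in S\setminus\{J\}}|Y_{Jk}-\mu|\le a+c .
$$
Its complement has probability at most $1/L+\beta+2L^{-\eta}$.

On $E$, we have $J\in G_g$ for some $g$ with $|g-\mu|\le2c$, and $J$ makes $g$ admissible. Any other admissible $h$ has a witness $k\neq J$ with $|Y_{Jk}-h|\le a+3c$. The duels of $g$ thus belong to the deterministic set of grid pairs with
$$
|g-\mu|\le2c,\qquad|h-\mu|\le2a+4c,\qquad|g-h|>a+6c .
$$
There are at most $5(4/\eta+9)$ such pairs.

Fix one of them, and condition on $i_0\ne J$. Define a *shadow duel* between $G_g\cup\{J\}$ and $G_h\setminus\{J\}$, using the same auxiliary random variables as the real duel. In the shadow duel, $J$ refutes every opponent and is refuted by none. All other relations are unchanged. The shadow duel is independent of row $J$, and the side containing $J$ cannot lose it.

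Of any two opponents, at least one refutes the other, because $|g-h|>6c$. Let $R,R'$ be the current sets, and let $\varphi$ be the fraction of pairs in $R\times R'$ whose first member refutes the second. After one round, the two sizes are independent, with means at most $\varphi|R|$ and $(1-\varphi)|R'|$. Their expected product is at most $|R||R'|/4$. Round $t+1$ is therefore played with probability at most $L^24^{-t}$, and the expected number of rounds is at most $\log_2L+3$. By independence, the probability that some opposing pivot $k$ has $|Y_{Jk}-\mu|>c$ is at most $(\log_2L+3)\beta$.

Suppose that there is no such pivot, that $E$ holds, and that $J\in G_g$. Then every opposing pivot $k$ of the shadow duel has $|Y_{Jk}-g|\le3c$, so it does not refute $J$. Moreover, $J$ does refute every $k\in G_h$, because
$$
|Y_{Jk}-h|>(a+6c)-(a+3c)=3c .
$$
By induction on the rounds, the real and shadow duels coincide.

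The total failure probability is at most
$$
1/L+\beta+2L^{-\eta}+5(4/\eta+9)(\log_2L+3)\beta ,
$$
which tends to zero as $L\to\infty$. ∎

### 7.4 Coverage and length of the randomized interval

*Proof of Theorem 3.* Choose $\eta$ such that
$$
3\eta\le\alpha,\qquad160\sqrt\eta\le1,\qquad(1+10\eta)(1+\eta)^{3/2}\le1+\varepsilon .
$$
Take $L_0$ from Lemma 2. We then choose $C_0$, and finally $C$, sufficiently large. Given the subsampled non-anchor lists, step 1 produces a design with all list sizes equal to $m$. We work in that design, with $x=\log(6/\eta)$. Let $F$ be the event that $J$ accepts $N$, so that $\Pr(F)\ge1-\eta$.

**Coverage.** Suppose that $K<L_0$ or $\theta<C_0(1+\ell)$. On $F$ we have $N_+\ge N$, so the algorithm stops at step 2 and covers $N$. Assume from now on that neither inequality holds, and define
$$
\bar S=\{1,\dots,L_0\}\cup\{J\}\cup\{k\ne J:(1-m/N)t_{Jk}>\tau\}.
$$
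This set does not depend on $A_J$.

An index $k\ne J$ can belong to exactly one of $S$ and $\bar S$ only if $t_{Jk}>\eta m$ and $\tau$ lies between $s_k$ and $(1-m/N)t_{Jk}$. These two numbers differ by $|d_{Jk}-Ed_{Jk}|$, whose mean is at most $\sqrt\theta$. By (1),
$$
\Pr(S\cup\{J\}\ne\bar S)\le\frac N{\eta m}\cdot\frac{\sqrt\theta}{\eta m}=\frac1{\eta^2\sqrt\theta}\le\eta
$$
for large $C_0$.

Also by (1), $\log|\bar S|\le\ell+\log(L_0+1+1/\eta)$. For large $C_0$, inequality (6) therefore gives the hypothesis of Lemma 2 for $\bar S$, conditionally on $\tau$, with $\mu=2\sqrt\theta=2m/\sqrt N$. Run steps 3 and 4 on $\bar S$ with the same auxiliary variables. If $F$ holds and the algorithm passes step 2, then $J\in S$. So, outside events of total probability $3\eta$, either step 2 returns an interval containing $N$, or $S=\bar S$ and the conclusion of Lemma 2 holds. In both cases $N$ is covered.

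**Length.** Let $\theta\ge C(1+\ell)$, and work on $F$. For large $C$, Theorem 2 and (2) give
$$
N_+-N_-\le16\sigma\sqrt{\ell+x}\le\eta N,\qquad z\le\eta\theta/16,
$$
and condition (a) of step 2 fails. The output is always contained in $[N_-,N_+]$. If $K<L_0$ or $N/m<6/\eta$, then $\ell$ is bounded by a constant, and the length is at most $C\sigma$. Otherwise there are two cases.

First suppose that a list $k\notin S$ accepts some $M$. Let $j\ne k$ accept $M'$, and put $p=m/M'$ and $q=m/M$. Then $p\le2m/N$, $q\ge m/(2N)$ and $p\le2q$. Test (ii) and (5) give
$$
d_{jk}\le2pt_{jk}+2z\le6\theta\le\eta m,\qquad qt_{kj}\le2d_{jk}+4z .
$$
Since $s_k\le2\eta m$, we obtain
$$
t_{jk}\le3\eta m,\qquad t_{kj}\le8t_{jk}+16zm/\theta\le25\eta m .
$$
Lemma 1 with $\gamma=25\eta$ thus compares $M$ with every other accepted value, including those accepted by $k$ itself. Using $N_+\le2N$ and $\theta_1\ge\theta/2$,
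$$
N_+-N_-\le32\sigma\{\sqrt{x+25\eta\ell}+z/\sqrt\theta\}.
$$
By (2), $z/\sqrt\theta\le x+1+2\sqrt{\ell/C}$. For large $C$ the length is at most $\sigma(\sqrt{2\ell}+C)$.

In the remaining case the duels are held. Any two undefeated admissible points are within $a+6c$ of each other. On the scale $2m/\sqrt M$, the output therefore has length at most $a+10c=(1+10\eta)a$. The inverse transformation has derivative of absolute value $M^{3/2}/m\le(1+\eta)^{3/2}\sigma$. Finally, $\sum_ks_k\le N$ gives $\log L\le\ell+\log(L_0+1/\eta)$. The stated bound follows. ∎

### 7.5 Minimax lower bound

*Proof of Theorem 4.* We construct models with different anchors and population sizes whose observable parts differ in one cell. We then use the standard truncated second moment method [15].

Put
$$
L=\lfloor e^\ell/\ell\rfloor,\qquad p=(1+m^{-1/4})\frac mN,\qquad\rho=\frac p{1-p},
$$
$$
\nu=N(1-p)^{L+2},\qquad\delta=\Big(1-\frac\varepsilon2\Big)\sqrt{\frac{2\ell}\theta}.
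$$
Eventually $L+2\le K$ and $L\le m$. Moreover, $\log L\sim\ell$, $Lp\to0$, $\nu\sim N$ and $\delta\to0$. We use lists indexed by $0,\dots,L+1$, and make all remaining lists copies of list $L+1$.

Start with independent Poisson counts of means $\nu\rho^{|b|}$ for $b\in\{0,1\}^{L+2}$, where $|b|=\sum_kb_k$. These means sum to $N$. Define the following models.

- Under $Q_0$, the means of cells $0$ and $e_0$ are multiplied by $1+\delta$.
- Under $Q_j$, for $1\le j\le L$, the means of cells $e_0$ and $e_0+e_j$ are multiplied by $1+\delta$.

Under $Q_j$, for each $0\le j\le L$, the means of $b+e_j$ and $b$ have ratio $\rho$ whenever $b_j=0$. Given the population size, the histories are thus i.i.d., and list $j$ is an anchor with rate $p$.

Each list size is Poisson, with mean between $m+m^{3/4}$ and $(1+o(1))m$. It falls below $m$ with probability at most $e^{-\sqrt m/4}$. So, with probability tending to one, the smallest list has size $(1+o(1))m$. On this event each $Q_j$ is a mixture of designs.

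The mean population size is $N^{(0)}=N+\delta\nu(1+\rho)$ under $Q_0$. It is $N^{(1)}=N+\delta\nu\rho(1+\rho)$ under every other $Q_j$. Hence
$$
N^{(0)}-N^{(1)}\sim\delta N=(1-\varepsilon/2)\sigma\sqrt{2\ell}.
$$
The population size fluctuates about its mean by $O_P(\sqrt N)=o_P(\delta N)$.

The laws of the observed table under $Q_0$ and $Q_j$ differ only in the count $Z_j$ of cell $e_0+e_j$. With $\lambda=\nu\rho^2\sim\theta$, their likelihood ratio is
$$
W_j=(1+\delta)^{Z_j}e^{-\delta\lambda}.
$$
Under $Q_0$, the $W_j$ are i.i.d. with mean one. Under $Q_j$, $\log W_j$ has variance $O(\ell)$ and mean
$$
\lambda\{(1+\delta)\log(1+\delta)-\delta\}\sim(1-\varepsilon/2)^2\ell .
$$
Let $W_j'=W_j\mathbf 1\{W_j\le L^{1-\varepsilon/2}\}$. Chebyshev's inequality gives $E_0W_j'=Q_j(W_j\le L^{1-\varepsilon/2})\to1$. Also, $\operatorname{Var}_0W_j'\le L^{1-\varepsilon/2}$. Therefore
$$
E_0\Big|\frac1L\sum_{j=1}^LW_j-1\Big|\le2(1-E_0W'_1)+L^{-\varepsilon/4}\to0 .
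$$
The laws of the observed table under $Q_0$ and $\bar Q=L^{-1}\sum_{j=1}^LQ_j$ are thus at total variation distance $o(1)$.

By honesty, with $Q_0$-probability at least $1-\alpha-o(1)$, the interval contains a point within $o(\delta N)$ of $N^{(0)}$. The same holds for $N^{(1)}$ under $\bar Q$, and hence under $Q_0$. With probability at least $1-2\alpha-o(1)$, its length is therefore at least $(1-o(1))\delta N$.

Similarly, under at least one of $Q_0$ and $\bar Q$, a point estimator falls on the wrong side of $(N^{(0)}+N^{(1)})/2$ with probability at least $1/2-o(1)$. Outside an event of probability $o(1)$, its error is then at least $(1-o(1))\delta N/2$.

The mixtures put mass $1-o(1)$ on designs of the stated kind. Averaging yields individual designs with the stated bounds. ∎

### 7.6 Threshold for a finite upper limit

*Proof of Theorem 5(a).* Choose $\eta\in(0,1/2)$ with
$$
(1+\varepsilon)(1-\eta)(1-\eta+\eta\log\eta)\ge1+\varepsilon/2 .
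$$
Then choose $C\ge4/\eta$ with $(\eta/2)\log\{\eta C/(2e)\}\ge4$. We have $m\ge\theta\to\infty$, and (2) gives $z\le4\theta$ eventually.

Call $k\ne J$ *isolated* if $t_{Jk}\ge(1-\eta)n_k$. This property does not depend on $A_J$. By (1), at most $2e^\ell$ lists are isolated. Put $\theta_k=n_Jn_k/N\ge\theta$. By (4), outside an event of probability at most $2e^{-\varepsilon\ell/2}$, every isolated $k$ has $d_{Jk}>\eta\theta_k/2$.

Suppose that this holds and that $k\ne J$ accepts some $M\ge CN$. Test (i) and (5) give $r_k\le2n_k/C+2x\le\eta n_k$ eventually. Since $t_{Jk}\ge s_k=n_k-r_k$, list $k$ is isolated. In its test (ii) against $J$, the reference law has mean at most $\theta_k/C$. By (4), the upper tail probability at $d_{Jk}$ is at most
$$
\{2e/(\eta C)\}^{\eta\theta_k/2}\le e^{-4\theta}\le e^{-z}.
$$
This contradicts acceptance.

Finally, $r_J$ has mean $\lambda\ge\theta$, so $r_J\ge\lambda/2$ with probability tending to one. If $J$ accepted some $M\ge CN$, then (5) would give $r_J\le2\lambda/C+2x$. As $C>8$, this is eventually smaller than $\lambda/2$. ∎

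*Proof of Theorem 5(b).* Put $L=\min(K-1,\lfloor N/m\rfloor)-1$. Let $A_1,\dots,A_{L+1}$ be disjoint sets of size $m$. Let $A_K$ be the anchor, of size $m$, and let all remaining lists equal $A_{L+1}$.

Since $m/N\to0$, the anchor misses a given one of $A_1,\dots,A_L$ with probability
$$
\pi=\prod_{i=0}^{m-1}\Big(1-\frac m{N-i}\Big)=e^{-(1+o(1))\theta}.
$$
It misses two given ones with probability $\prod_{i=0}^{m-1}\{1-2m/(N-i)\}\le\pi^2$. We have $L\pi\to\infty$. By Chebyshev's inequality, with probability tending to one some list $j\le L$ is disjoint from all other lists.

Fix a table $T$ with such a list $j$. Consider the design with population size $M$ in which $j$ is the anchor and the other lists overlap as in $T$. As $M\to\infty$, this design produces $T$ with probability tending to one. Honesty therefore implies
$$
\liminf_{M\to\infty}\Pr(M\in I\mid T)\ge1-\alpha ,
$$
where the probability refers to the randomization of the procedure. Hence $\Pr(\sup I=\infty\mid T)\ge1-\alpha$. Averaging over $T$ completes the proof. ∎
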